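# The Size Exponent of Semidefinite Relaxations for Separable Problems with Rational Linear Constraints, with an Application to Concave Cost Transportation

Claude

*Autonomous unpublished manuscript*

**Abstract** We study semidefinite programming (SDP) relaxations for minimizing a sum of Lipschitz functions of disjoint blocks of variables. The constraints are a box and fixed linear equations, which have a rational matrix and a solution in the interior of the box. The feasible region of a relaxation is arbitrary, but may not depend on the cost function. Let $w$ be the tree-width of the kernel of the matrix, which measures the best correlative sparsity that a linear change of variables can produce. If no block has more than $w$ variables, the smallest relaxation with additive error $\epsilon$ has size $\epsilon^{-w+o(1)}$. Thus no reformulation improves the exponent given by the best linear change of variables. We apply the method to the concave cost transportation problem with a fixed number $p\ge3$ of suppliers and quadratic or square root costs. For every $\eta>0$, there are integer instances of arbitrarily large total supply $T$ on which a sufficiently small constant error requires size $T^{p-2-\eta}$. This exponent is within $3+\eta$ of the clique size found by Mizutani and Yamashita.

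**Key words:** SDP relaxation, correlative sparsity, change of variables, tree-width, semidefinite rank, transportation problem

## 1 Introduction

Let $n$ variables be divided into blocks $x_e\in\mathbb R^{n_e}$, $e\in E$. Each block has its own cost, and the blocks are coupled by linear equations:

$$
(\mathbf P):\ \left|\ \text{Minimize}\quad \sum_{e\in E}f_e(x_e)\quad\text{subject to}\quad Ax=b,\quad 0\le x\le 1 .\right.
$$

The functions $f_e$ need not be convex. A basic example, up to scaling, is the concave cost transportation problem (CCTP) with $p$ suppliers and $q$ demanders,

$$
(\mathbf Q):\ \left|\ \text{Minimize}\quad \sum_{i=1}^p\sum_{j=1}^q f_{ij}(x_{ij})\quad\text{subject to}\quad \sum_j x_{ij}=a_i,\quad \sum_i x_{ij}=b_j,\quad x\ge0 .\right.
$$

The sparse SDP relaxations of Waki et al. [24] are small when the variables can be covered by small cliques arranged in a tree. Long equations destroy this structure, but a change of variables may restore it. Kim et al. [14] search for such a transformation heuristically. Mizutani and Yamashita [20] found an explicit one for $(\mathbf Q)$ with cliques of size $\min\{p,q\}+1$, and they noted that smaller cliques might exist. Balada Gaggioli [4] recently bounded the best clique size among reformulations by partial sums. Behind these studies lies a general question: how small can a relaxation become when every reformulation is allowed, including nonlinear ones and SDPs unrelated to moments?

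We answer this question for $(\mathbf P)$ in terms of an integer $w=w(A)$, defined in Subsection 2.2. Assume that $A$ is rational, that some feasible point is interior to the box, and that $n_e\le w$ for all $e$. Consider SDPs with a cost-independent feasible region that solve $(\mathbf P)$ within error $\epsilon$ for all 1-Lipschitz costs $f_e$. Theorem 1 states that, for fixed $A$ and $b$, the smallest of them has size

$$
\epsilon^{-w+o(1)}\qquad(\epsilon\to0).
$$

This size is attained by a linear program (LP) written in the best linear coordinates.

For $(\mathbf Q)$ with integer data and total supply $T$, the cliques of [20] give an exact LP of size $pq(T+1)^{p+1}$ when $3\le p\le q$. Theorem 3 shows that, for fixed $p\ge 3$ and $\eta>0$, some instances with $q\le T^\eta$ require SDPs of size $T^{p-2-\eta}$ to reach a small constant error. This holds for each of the two families of costs studied in [20].

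The upper bounds follow the dynamic programming constructions of [5, 9]. Our contribution is the lower bound, and the closest results are the following.

- Faenza et al. [10] proved that some 0/1 sets of a given treewidth need SDPs of size exponential in the treewidth.
- Aboulker et al. [1] proved LP lower bounds for correlation polytopes. In proper minor-closed classes, these are tight up to a constant factor in the exponent.
- Lee et al. [17] transferred sum of squares (SOS) degree bounds to arbitrary SDPs. Kothari and Lin [15] and Pelleriti and Pokutta [22] recently reached nearly exponential and exponential bounds for Boolean problems.
- For bin packing with $p$ bins of capacity $T$, Bringmann et al. [7] exclude running times with exponent $o(p)$ in $T$, assuming the exponential time hypothesis.

We know of no earlier SDP lower bound that applies to every constraint matrix. The arguments of [15, 17, 22] use random restrictions or noise on individual coordinates, and these operations do not preserve a general system of equations. We use instead the inner products between the kernel of $A$ and its orthogonal complement over a finite field. Inner products were used for LP lower bounds in [16]. The main step is a structure theorem for semidefinite factorizations which loses nothing in the exponent. We then combine a duality theorem for tree-width with secret sharing to build costs that violate this structure.

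Section 2 defines the model, states the main theorem and proves its upper bound. Section 3 proves the structure theorem. Section 4 constructs the costs and proves the lower bound. Section 5 treats CCTPs, and Section 6 discusses what remains open. One analytic lemma is proved in the Appendix.

### 1.1 Notation and Terminology

We write $[m]=\{1,\dots,m\}$, and $\mathbb S^r_+$ for the cone of real positive semidefinite (psd) $r\times r$ matrices. For a complex matrix $X$, the symbols $\|X\|$, $\|X\|_F$ and $\|X\|_1$ denote the operator, Frobenius and trace norms, and $|X|=(X^*X)^{1/2}$. The *psd rank* of a nonnegative matrix $M$ is the least $r$ such that $M(x,y)=\operatorname{tr}F(x)G(y)$ with $F(x),G(y)\in\mathbb S^r_+$.

Lipschitz constants refer to the maximum norm $|\cdot|_\infty$. The symbol $\mathbb E$ denotes the average over independent uniform variables. The field with a prime number $P$ of elements is $\mathbb F$, and $\zeta=\exp(2\pi\mathrm i/P)$. The number of subspaces of a finite vector space $\mathcal U$ is $n_{\mathcal U}$.

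Following [20], a *qualified collection* is a family of sets of variables with the running intersection property, such that every cost term and every constraint involves only the variables of one set. The sets are its *components*.

## 2 SDP Formulations and Changes of Variables

### 2.1 SDP Formulations

We use the model of [6, 17], with a tolerance in the objective values. Let $\mathcal F$ be a family of real functions on a set $\mathcal X$. An *SDP formulation of size $r$ and error $\epsilon$* consists of an affine section $\mathcal S$ of $\mathbb S^r_+$, points $Y_x\in\mathcal S$ for $x\in\mathcal X$, and affine functions $\lambda_f$ for $f\in\mathcal F$, such that

$$
|\lambda_f(Y_x)-f(x)|\le\epsilon\quad(x\in\mathcal X),\qquad \lambda_f\ge\inf_{\mathcal X}f-\epsilon\ \text{ on }\mathcal S. \tag{1}
$$

The maps $x\mapsto Y_x$ and $f\mapsto\lambda_f$ are arbitrary. The size of an SDP with several matrix variables is the sum of their sizes, so an LP with $r$ nonnegative variables has size $r$. A moment relaxation, in any coordinates and with any auxiliary variables, is a formulation whose error is its worst gap.

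**Lemma 1.** ([6, 11]) *If $Y_a\in\mathcal S$ and the affine functions $\lambda_b$ are nonnegative on $\mathcal S$, then the matrix $(\lambda_b(Y_a))_{a,b}$ has psd rank at most $r+1$.*

*Proof.* Pass to the smallest face of $\mathbb S^r_+$ containing $\mathcal S$, where Slater's condition holds. Duality gives $\lambda_b(Y)=\operatorname{tr}(YZ_b)+t_b$ on $\mathcal S$, with $Z_b\succeq0$ and $t_b\ge0$. ■

### 2.2 Width and the Main Theorem

Let $L=\ker A$. For $U\subseteq E$, let $A_U$ consist of the columns belonging to the blocks in $U$. Let $L[U]$ be the space of vectors in $L$ that vanish outside these blocks. We use the same bracket notation for other subspaces. The *width* of a partition $(U_1,\dots,U_l)$ of $E$, with empty parts allowed, is

$$
\dim L-\sum_i\dim L[U_i]\ =\ \sum_i\operatorname{rank}A_{U_i}-\operatorname{rank}A. \tag{2}
$$

Merging parts does not increase the width.

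A *decomposition* is a tree with at least one inner node, whose leaves are labeled by the parts of a partition of $E$. The branches at an inner node define a partition of $E$, and its width is the width of that node. A decomposition is *complete* if every label has at most one element. We define $w=w(A)$ as the minimum, over complete decompositions, of the largest width of an inner node.

For scalar blocks and $w\ge1$, this is the matroid tree-width [12] of the dual of the column matroid of $A$; see also [13]. For example, one equation involving at least three scalar blocks has $w=2$.

**Assumption 1.**

1-1. *$A$ is rational and $w\ge1$. After scaling, we take $A$ to be an integer matrix.*

1-2. *There is $x^\circ$ with $Ax^\circ=b$ and $0<x^\circ<1$.*

Let $s(\epsilon)$ be the least size of a formulation with error $\epsilon$ for the feasible region of $(\mathbf P)$ and all costs $\sum_ef_e$ with 1-Lipschitz $f_e$. Let $\bar w=\max\{w,\max_en_e\}$.

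**Theorem 1.** *Under Assumption 1, for every $\eta>0$ there are constants $c,C>0$, depending on the constraints and on $\eta$, such that*

$$
c\,\epsilon^{-(w-\eta)}\ \le\ s(\epsilon)\ \le\ C\,\epsilon^{-\bar w}\qquad(0<\epsilon<1).
$$

*The upper bound is attained by an LP. In particular, $s(\epsilon)=\epsilon^{-w+o(1)}$ if $n_e\le w$ for all $e$.*

The lower bound is proved in Subsection 4.3. It also holds if only polynomial costs are considered, since 1-Lipschitz polynomials are uniformly dense among 1-Lipschitz functions on a box.

*Proof of the upper bound.* Let $\mathcal G$ be the set of $y\in h(L\cap\mathbb Z^n)$ such that $x^\circ+y$ is feasible. Take $h$ to be a small constant times $\epsilon$. Every feasible point is then within distance $\epsilon/|E|$ of $x^\circ+\mathcal G$: move it toward $x^\circ$ by a fraction $O(h)$, and round it to the lattice.

Fix an optimal complete decomposition. Put $N_t=\bigoplus_iL[U_i]$ at an inner node $t$ with partition $(U_i)$, and $N_t=L[E\setminus U]$ at a leaf with label $U$. The *states* of $t$ are the classes of $\mathcal G$ in $L/N_t$. There are $O(h^{-\bar w})$ of them, because $N_t$ is rational and $\dim L/N_t\le\bar w$.

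The LP has a probability distribution on the states of each node. For each tree edge with sides $U$ and $E\setminus U$, the distributions at its two ends must agree modulo $L[U]\oplus L[E\setminus U]$. The objective is the sum of the expected values of $f_e(x_e^\circ+y_e)$ at the leaves. Point masses at a nearby grid point give the first condition in (1).

By sampling along the tree, every LP solution is a mixture of compatible families of states. Represent such a family by vectors $y^t\in\mathcal G$, and root the tree at an inner node. For each node $t$ with parent $t'$, the restriction of $y^t-y^{t'}$ to the blocks below $t$ lies in $L$. Add all these restrictions to the vector at the root. The resulting $y\in L$ agrees in block $e$ with the vector at the leaf of $e$. Hence $x^\circ+y$ is feasible, and the second condition in (1) follows. ■

**Remark 1.** Coordinates on the spaces $L/N_t$ give a linear reformulation with at most $\bar w$ independent variables in each component. Conversely, consider any linear reformulation of $Ax=b$ with a qualified collection, possibly with auxiliary variables and equations. Suppose that each $x_e$ is an affine function of one component, and attach a leaf $\{e\}$ to that component in the clique tree. A homogeneous solution that vanishes on a component $C$ splits into homogeneous solutions on the branches at $C$. The width at $C$ is therefore at most $|C|$. So some component has at least $w$ variables.

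## 3 Structure of Small Semidefinite Factorizations

Let $\mathcal U,\mathcal V,\mathcal C$ be finite-dimensional spaces over $\mathbb F$. Let $c\mapsto\beta_c$ be a linear map from $\mathcal C$ to the bilinear forms on $\mathcal U\times\mathcal V$. For $x\in\mathcal U^d$, $y\in\mathcal V^d$ and a matrix $M(x,y)$, define

$$
\chi_c(x,y)=\zeta^{\sum_{k=1}^d\beta_c(x_k,y_k)},\qquad \Gamma(M)=\big(\mathbb E\,\chi_{c-c'}M\big)_{c,c'\in\mathcal C}.
$$

We call $x_k$ and $y_k$ *digits*, and we use $\chi_c$ also for shorter strings of digits. In this section $w$ is any positive integer. Two elements $c,c'$ are *far* if $\operatorname{rank}\beta_{c-c'}\ge w$. A subset of $\mathcal C$ is *$\kappa$-clustered* if it does not contain $\kappa$ pairwise far elements.

**Theorem 2.** *Given $\mathcal U$, $w$ and $0<\eta<1$, there is an integer $\kappa$ with the following property. Fix any $\mathcal V$, $\mathcal C$, $\beta$ and $\delta>0$, and let $d$ be sufficiently large. If $M$ has entries in $[0,1]$ and psd rank $r\le P^{(w-\eta)d}$, then $\Gamma(M)$ is entrywise within $\delta$ of a sum of Hermitian psd matrices, each supported on $S\times S$ for some $\kappa$-clustered set $S$.*

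It is essential for Section 4 that $\kappa$ does not depend on $\mathcal V$, $\mathcal C$ or $\delta$. We shall use

$$
\alpha=\lceil 7w^2/\eta\rceil,\qquad \ell=\alpha+1,\qquad \kappa=1+n_{\mathcal U}P^{\ell(\dim\mathcal U)^2}.
$$

### 3.1 Smoothing the Factors

Let $H$ and $j$ be constants to be chosen later. Divide the digits into an initial segment of length $d'=\lfloor\eta d/(2w)\rfloor$, then $H$ *windows* of length $j$, and a final segment of length $d''=d-d'-Hj$:

$$
x=(x',u_1,\dots,u_H,x''),\qquad y=(y',v_1,\dots,v_H,y'').
$$

For $0\le i\le H$, write $x_{\le i}=(x',u_1,\dots,u_i)$, and let $x_{>i}$ be the remaining digits. We use the same notation for $y$. Given matrix-valued functions $F(x)$ and $G(y)$, put

$$
F_i(x_{\le i})=\mathbb E_{x_{>i}}F,\qquad G_i(y_{>i})=\mathbb E_{y_{\le i}}G .
$$

**Lemma 2.** *Let $M$ be as in Theorem 2, and let $d$ be large. There are psd-valued $F,G$ such that $\Gamma(\operatorname{tr}FG)=\Gamma(M)+o(1)$ uniformly in $M$, $\operatorname{tr}(\mathbb EF\,\mathbb EG)\le2$, and*

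$$
F_i\preceq C_0P^{(w-1)j}F_{i-1},\qquad G_{i-1}\preceq C_0P^{\alpha j}G_i\qquad(i\in[H]), \tag{3}
$$

*where $C_0=\max\{n_{\mathcal U},n_{\mathcal V}\}$.*

*Proof.* Take a factorization $M=\operatorname{tr}FG$ of size $r$. By compressing it to the range of $\mathbb EG$, we may assume $\mathbb EG\succ0$. Choose $G'$ in the convex hull of the matrices $G(y)$ so as to maximize $\det(\mathbb EG+G')$. After a congruence, $\mathbb EG+G'=2I$. The optimality of $G'$ gives $\operatorname{tr}G(y)\le\operatorname{tr}G'$. Hence

$$
\operatorname{tr}F(x)\le1,\qquad \mathbb EG\preceq2I,\qquad \operatorname{tr}G(y)\le2r. \tag{4}
$$

A Fourier frequency of $F$ is a $d\times\dim\mathcal U$ matrix over $\mathbb F$. Let $F^{\rm hi}$ be the part of $F_H$ formed by the frequencies of rank at least $w$. Let $G^{\rm hi}$ be the part of $G_0$ formed by the frequencies of rank at least $\alpha$.

For $g\in GL_d(\mathbb F)$, the substitution $(x,y)\mapsto(gx,g^{-\top}y)$ on the digits preserves every $\chi_c$, and hence preserves $\Gamma(M)$. For uniformly random $g$, it sends the column space of a frequency of rank $\rho$ to a uniformly random $\rho$-dimensional subspace. The frequency therefore survives averaging over $k$ specified digits with probability at most $P^{-\rho k}$. By (4), Parseval's identity and Markov's inequality, we can fix $g$ so that

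$$
\mathbb E\|F^{\rm hi}\|_F^2\le3P^{-wd''},\qquad \mathbb E\|G^{\rm hi}\|_F^2\le12r^2P^{-\alpha d'} .
$$

Our choices give $rP^{-wd''}\to0$ and $r^3P^{-\alpha d'}\to0$. Since $\|X\|_1\le\sqrt r\|X\|_F$, both $\mathbb E\|F^{\rm hi}\|_1$ and $\mathbb E\|G^{\rm hi}\|_1$ tend to zero.

Write $u=(u_1,\dots,u_H)$ and $v=(v_1,\dots,v_H)$. Add to $F$ and $G$, respectively, the psd matrices

$$
\sum_{\tilde u}|F^{\rm hi}(x',\tilde u)|-F^{\rm hi}(x',u),\qquad \sum_{\tilde v}|G^{\rm hi}(\tilde v,y'')|-G^{\rm hi}(v,y'').
$$

The sums have a constant number of terms, so the additions have expected trace $o(1)$. By (4), they change $\Gamma$ and $\operatorname{tr}(\mathbb EF\,\mathbb EG)$ by $o(1)$.

After this change, $F_i$ has only frequencies of rank at most $w-1$ as a function of $u_i$. There are at most $C_0P^{(w-1)j}$ such frequencies. For every vector $a$, the function $a^*F_ia$ of $u_i$ is nonnegative, so each of its Fourier coefficients has modulus at most its mean $a^*F_{i-1}a$. This proves the first inequality in (3). The second follows in the same way. ■

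### 3.2 Pieces

We now fix $F$ and $G$ as in Lemma 2. A *piece at time $i$* is a family $R=(R_c)_{c\in\mathcal C}$ of complex matrices of a common shape. They depend on $(x_{\le i},y_{>i})$ and satisfy $R_cR_c^*\preceq G_i$. Define

$$
\Gamma^R_{cc'}=\mathbb E\big[\chi_{c-c'}(x_{>i},y_{>i})\operatorname{tr}(F(x)R_cR_{c'}^*)\big].
$$

This is the Gram matrix of the functions $\chi_c(x_{>i},y_{>i})F^{1/2}R_c$, so it is psd. Its diagonal entries are $m_c=\mathbb E\operatorname{tr}(F_iR_cR_c^*)$. We use three constructions.

- *Initial piece.* Let $R_c$ be the row of blocks $|\mathcal V|^{-d'/2}\chi_c(x',y')G(y)^{1/2}$, indexed by $y'$. This is a piece at time $0$, and $\Gamma^R=\Gamma(\operatorname{tr}FG)$.
- *Advancing.* Given a piece $R$ at time $i-1$, let $R'_c$ be the row of blocks $|\mathcal V|^{-j/2}\chi_c(u_i,v_i)R_c$, indexed by $v_i$. This is a piece at time $i$, and $\Gamma^{R'}=\Gamma^R$.
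- *Splitting.* Let $\Pi$ be an orthogonal projection depending on $(x_{\le i},y_{>i})$. Then $(R_c\Pi)_c$ and $(R_c(I-\Pi))_c$ are pieces at time $i$, and their matrices add up to $\Gamma^R$.

The next lemma shows that a piece with many pairwise far indices admits a useful split after advancing. Its proof is related to the lower bound for quantum random access codes [21].

**Lemma 3.** *For every $\theta_0>0$, the following holds when $j$ exceeds a bound depending only on $\theta_0$, $C_0$ and $\ell$. Let $R$ be a piece at time $i-1$. Let $S$ be a set of $\kappa$ pairwise far elements with $m_c\ge\theta_0$ for all $c\in S$. Put*

$$
\psi_c=m_c^{-1/2}F_i^{1/2}R'_c,\qquad \sigma_c=\psi_c^*\psi_c .
$$

*Then $\mathbb E\|\sigma_c-\sigma_{c'}\|_1\ge\theta_1:=1/(4\ell^2)$ for some $c,c'\in S$.*

*Proof.* Suppose that the conclusion fails.

*Choice of forms.* Fix $c_0\in S$ and put $\mathcal V_0=\mathcal V$. We choose $c_1,\dots,c_\ell\in S$ successively so that $\gamma_l=\beta_{c_l-c_0}$ has rank at least $w$ on $\mathcal U\times\mathcal V_{l-1}$, where

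$$
\mathcal V_l=\{v\in\mathcal V_{l-1}:\gamma_l(\cdot,v)=0\}.
$$

Suppose that no choice were possible at step $l$. Then for each $c\in S$, the form $\beta_{c-c_0}$ would vanish on $X\times\mathcal V_{l-1}$ for some subspace $X\subseteq\mathcal U$ of codimension less than $w$. It would thus induce a form on $X\times(\mathcal V/\mathcal V_{l-1})$. Since $\dim\mathcal V/\mathcal V_{l-1}\le\ell\dim\mathcal U$, there are fewer than $\kappa$ pairs consisting of a subspace $X$ and such a form. Two elements of $S$ would have the same pair. Their difference would vanish on $X\times\mathcal V$, although they are far. Hence the choice is possible.

*Construction of projections.* The Powers–Størmer inequality [23] states that $\|\sigma^{1/2}-\tau^{1/2}\|_F^2\le\|\sigma-\tau\|_1$ for psd matrices $\sigma,\tau$. Also,

$$
\|\psi_{c_0}\psi_{c_l}^*\|_1=\|\sigma_{c_0}^{1/2}\sigma_{c_l}^{1/2}\|_1\ge\operatorname{tr}\sigma_{c_0}^{1/2}\sigma_{c_l}^{1/2}.
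$$

The polar decomposition of $\psi_{c_0}\psi_{c_l}^*$ therefore gives unitary matrices $V_l(x_{\le i},y_{>i})$ with

$$
\mathbb E\|V_l\psi_{c_0}-\psi_{c_l}\|_F^2\le\theta_1. \tag{5}
$$

For the rest of this proof write $u=u_i$ and $v=v_i$, and regard $(x_{\le i-1},y_{>i})$ as parameters. Let $\mathcal H$ be the Hilbert space of vector-valued functions of $u$, with the averaged inner product. Define a linear map $\mathcal A$ into $\mathcal H$ by $(\mathcal Aa)(u)=F_i(u)^{1/2}a$, and let $\mathcal P$ be the projection onto its range. The matrices $V_l$ define a unitary operator on $\mathcal H$ that does not depend on $v$. Let $Z_l(v)$ be multiplication by $\chi_{c_l-c_0}(u,v)$. Put

$$
\phi_c(v)=m_c^{-1/2}\mathcal AR_c(v),\qquad \Pi_l(v)=V_l^*Z_l(v)\,\mathcal P\,Z_l(v)^*V_l .
$$

The first definition makes sense because $R_c$ does not depend on $u$.

Let $\|\cdot\|_2$ be the root mean square of the Frobenius norm, taken over $v$ and the parameters. Then $\|\phi_{c_0}\|_2=1$, and (5) says that $\|V_l\phi_{c_0}-Z_l\phi_{c_l}\|_2\le1/(2\ell)$. Since $\mathcal P\phi_{c_l}=\phi_{c_l}$, we get $\|\phi_{c_0}-\Pi_l\phi_{c_0}\|_2\le1/(2\ell)$. With $W_l=\Pi_l\cdots\Pi_1$, the triangle inequality yields

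$$
\|W_\ell\,\phi_{c_0}\|_2\ge1/2. \tag{6}
$$

*Averaging over $v$.* Let $v$ range over a coset of $\mathcal V_{l-1}^j$. On this coset $W_{l-1}$ is constant. Let $X$ be the kernel in $\mathcal U$ of the restriction of $\gamma_l$ to $\mathcal U\times\mathcal V_{l-1}$. Its codimension is at least $w$. By orthogonality of characters, the average of $\Pi_l$ over the coset is unitarily equivalent to $\sum_D\mathbf 1_D\mathcal P\mathbf 1_D$, where $D$ runs over the cosets of $X^j$ in $\mathcal U^j$. This sum is block diagonal, and (3) gives

$$
\|\mathbf 1_D\mathcal P\mathbf 1_D\|=\|\mathcal P\mathbf 1_D\mathcal P\|=\sup_{\mathcal Aa\ne0}\frac{\mathbb E_u[\mathbf 1_D(u)\,a^*F_ia]}{a^*F_{i-1}a}\le P^{-wj}\,C_0P^{(w-1)j}=C_0P^{-j}.
$$

Induction on $l$ shows that $\mathbb E_vW_\ell^*W_\ell\preceq(C_0P^{-j})^\ell I$. The second inequality in (3) gives

$$
\phi_{c_0}(v)\phi_{c_0}(v)^*\preceq\theta_0^{-1}C_0P^{\alpha j}\,\mathcal AG_i\mathcal A^* .
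$$

The operator $\mathcal AG_i\mathcal A^*$ does not depend on $v$, and its expected trace is $\operatorname{tr}(\mathbb EF\,\mathbb EG)\le2$. Since $\ell=\alpha+1$, we obtain

$$
\|W_\ell\,\phi_{c_0}\|_2^2\le2\theta_0^{-1}C_0^{\ell+1}P^{-j}.
$$

This contradicts (6) when $j$ is large. ■

### 3.3 Proof of Theorem 2

Choose $\theta>0$ with $2\theta+2|\mathcal C|\sqrt\theta<\delta/2$. Then choose an integer $H>16|\mathcal C|^2/(\theta\theta_1)^2$. Finally, choose $j$ by Lemma 3 with $\theta_0=\theta^22^{-H}$.

The *mass* of a piece is $m(R)=\sum_cm_c$. An index $c$ is *heavy* if $m_c\ge\theta\,m(R)$. A piece is *bad* if its heavy indices do not form a $\kappa$-clustered set and $m(R)\ge\theta2^{-H}$.

Start with the initial piece. In each window, advance all pieces. For each bad piece, take a heavy pair $c,c'$ given by Lemma 3. Split the advanced piece by the projection $\Pi$ onto the positive eigenspace of $\sigma_c-\sigma_{c'}$. At all times there are at most $2^H$ pieces, and their total mass is at most $2|\mathcal C|$.

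Consider the potential

$$
\Psi=\sum_R\sum_{c,c'}\sqrt{m_cm_{c'}}\ \le\ 2|\mathcal C|^2 .
$$

By the Cauchy–Schwarz inequality, a split does not increase the contribution of any pair. For the selected pair, the fractions $t=\mathbb E\operatorname{tr}\sigma_c\Pi$ and $t'=\mathbb E\operatorname{tr}\sigma_{c'}\Pi$ differ by at least $\theta_1/2$. The contribution of this pair is multiplied by

$$
\sqrt{tt'}+\sqrt{(1-t)(1-t')}\le\sqrt{1-(t-t')^2}\le1-\theta_1^2/8 .
$$

Thus each bad piece decreases $\Psi$ by at least $\theta\theta_1^2m(R)/8$. By the choice of $H$, there is a time at which the bad pieces have total mass at most $\theta$.

At that time, discard all pieces whose heavy indices are not $\kappa$-clustered. Their total mass is at most $2\theta$. In each remaining matrix $\Gamma^R$, replace the rows and columns that are not heavy by zero. Since $|\Gamma^R_{cc'}|\le\sqrt{m_cm_{c'}}$, each entry of the sum changes by at most $2\theta+2|\mathcal C|\sqrt\theta$. The error from Lemma 2 is less than $\delta/2$ for large $d$. ■

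## 4 Cost Functions That Require Large SDPs

We return to an integer matrix $A$ with $w=w(A)\ge1$. Take $P$ so large that every $A_U$ keeps its rank modulo $P$. Let $\mathcal U\subseteq\mathbb F^n$ be the kernel of $A$ modulo $P$. Then $\mathcal U$ is the reduction of the lattice $L\cap\mathbb Z^n$, and

$$
\nu(U):=\dim L[U]=\dim\mathcal U[U].
$$

The function $\nu$ is supermodular: $\nu(U\cup U')+\nu(U\cap U')\ge\nu(U)+\nu(U')$.

### 4.1 Pairwise Intersecting Families

The following lemma is a case of the duality theory in [3, 18]. We include the proof for the form that we need.

**Lemma 4.** *There is a family $\mathcal B$ of pairwise intersecting subsets of $E$, each with at least two elements, which contains a part of every partition of width less than $w$.*

*Proof.* Call a decomposition *narrow* if all its inner nodes have width less than $w$. No narrow decomposition is complete. Hence the family of all sets with at least two elements has two properties: it is closed under taking supersets, and it contains a label of every narrow decomposition. Let $\mathcal B$ be a minimal subfamily with these properties. By considering stars, we see that $\mathcal B$ contains a part of every partition of width less than $w$.

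Suppose that $B,B'\in\mathcal B$ are disjoint. We may take both to be minimal members. By the minimality of $\mathcal B$, some narrow decomposition has $B$ as its only label in $\mathcal B$, and the same holds for $B'$. Choose $Z$ with $B\subseteq Z\subseteq E\setminus B'$ so as to maximize $\nu(Z)+\nu(E\setminus Z)$.

In the decomposition for $B$, replace $B$ by $Z$ and every other label $Y$ by $Y\setminus Z$. At an inner node with parts $U_0\supseteq B,U_1,\dots,U_l$, we have

$$
\begin{aligned}
\nu(U_0\cup Z)-\nu(U_0)&\ge\nu(Z)-\nu(Z\cap U_0)\\
&\ge\nu\big(E\setminus(Z\cap U_0)\big)-\nu(E\setminus Z)\\
&\ge\sum_{i\ge1}\big(\nu(U_i)-\nu(U_i\setminus Z)\big).
\end{aligned}
$$

The second inequality follows from the choice of $Z$. The other two follow from supermodularity, the last by adding $U_1,\dots,U_l$ to $E\setminus Z$ in turn. So the decomposition remains narrow.

Treat the decomposition for $B'$ in the same way, with $E\setminus Z$ in place of $Z$. Delete the leaves labeled $Z$ and $E\setminus Z$, and join their neighbors. The result is a narrow decomposition with no label in $\mathcal B$, a contradiction. ■

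For $c\in\mathbb F^E$, let $c\cdot x$ be the vector with blocks $c_ex_e$. For a subspace $X\subseteq\mathcal U$, define

$$
\mathcal C_X=\{c\in\mathbb F^E: c\cdot X\subseteq\mathcal U\}.
$$

This space contains the all-ones vector.

**Lemma 5.** *Let $X\subseteq\mathcal U$ have codimension less than $w$. There is $B_X\in\mathcal B$ with the following property. For every nonempty proper subset $U$ of $B_X$, the space*

$$
\mathcal N_X=\{v\in\mathbb F^E:\ v\perp\mathcal C_X,\ v_e=0\text{ for }e\notin B_X\}
$$

*contains a vector $v$ with $\sum_{e\in U}v_e\ne0$.*

*Proof.* Consider the partitions $(B,U_1,\dots,U_l)$ with $B\in\mathcal B$ and

$$
\dim X[B]+\sum_i\nu(U_i)>\dim\mathcal U-w. \tag{7}
$$

The partition with $B=E$ is one of them. Choose one in which $B$ is minimal, and set $B_X=B$.

Suppose that the conclusion fails for $U$. By linear duality, some $c\in\mathcal C_X$ agrees on $B$ with the indicator vector of $U$. Hence $X[B]\subseteq\mathcal U[U]\oplus\mathcal U[B\setminus U]$. By (7), the partition $(U,B\setminus U,U_1,\dots,U_l)$ has width less than $w$. Its part in $\mathcal B$ intersects $B$, so by symmetry we may assume $U\in\mathcal B$. Now $\dim X[U]\ge\dim X[B]-\nu(B\setminus U)$. The new partition therefore satisfies (7) with $U$ in place of $B$, contrary to minimality. ■

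### 4.2 Construction of the Costs

We need a nonnegative function built from pairwise terms that has no SOS representation of a certain kind. Its construction is given in the Appendix.

**Lemma 6.** *For every $m\ge2$, there are a finite set $\Sigma$, a nonnegative function $\Phi(s)=\sum_{i<k}\Phi_{ik}(s_i,s_k)$ on $\Sigma^m$, and real weights $\mu(s)$ such that*

$$
\sum_s\mu(s)\Phi(s)<0\qquad\text{and}\qquad\sum_s\mu(s)\,|g_1(s)+\dots+g_m(s)|^2\ge0
$$

*whenever each $g_i:\Sigma^m\to\mathbb C$ is independent of $s_i$.*

We shall give the value $s_i$ to every block in a set $B_X$. Since these sets intersect pairwise, each term $\Phi_{ik}$ can be evaluated in a single block. This idea comes from multiplication in replicated secret sharing [19].

**Proposition 1.** *Let $A$ be an integer matrix with $w\ge1$, and let $0<\eta<1$. There are an integer $Q\ge2$ and numbers $\delta>0$ and $0<\tau\le1$ such that the following holds for all large $d$, with $N=Q^d$. There are finitely many points $\xi(x)\in L\cap\mathbb Z^n$ with $|\xi(x)|_\infty\le N$, and finitely many costs $g^y(\xi)=\sum_eg_e^y(\xi_e)$ with $g_e^y:\mathbb Z^{n_e}\to[0,1]$, such that:*

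(i) *$g^y\ge\tau$ on $L\cap\mathbb Z^n$ for every $y$;*

(ii) *every nonnegative matrix entrywise within $\delta$ of $\big(g^y(\xi(x))-\tau\big)_{x,y}$ has psd rank greater than $N^{w-\eta}$.*

*Proof.* Let $\Delta\ge1$ be the largest absolute row sum of $A$. By using a fixed basis of $L\cap\mathbb Z^n$, we can lift each $x\in\mathcal U$ to a vector $\hat x\in L\cap\mathbb Z^n$ with $|\hat x|_\infty\le C_AP$. Here the integer $C_A$ depends only on $A$. Put $Q=2\Delta C_AP+1$, and take $P$ so large that $P^{w-\eta/2}\ge Q^{w-\eta}$.

Let $\kappa$ be given by Theorem 2 for $\mathcal U$, $w$ and $\eta/2$. Form a list $X_1,\dots,X_m$ in which every subspace of $\mathcal U$ of codimension less than $w$ occurs $\kappa$ times. Write $B_i=B_{X_i}$ and $\mathcal N_i=\mathcal N_{X_i}$. Apply Lemma 6 with this $m$. By rescaling $\Phi$ and adding constants to its terms, we can write

$$
\Phi+\tau=\sum_{i<k}\Phi_{ik},\qquad \Phi_{ik}\ge0,\qquad \sum_{i<k}\max\Phi_{ik}\le1,\qquad 0<\tau\le1 .
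$$

*Step 1: costs over a finite alphabet.* Let $J=\{(i,v,a):i\in[m],\ v\in\mathcal N_i,\ a\in\Sigma\}$. For $s\in\Sigma^m$, define $z_e(s)\in\mathbb F^J$ by

$$
z_e(s)_{(i,v,a)}=v_e\,\mathbf 1[s_i=a].
$$

This vector depends only on the values $s_i$ with $e\in B_i$. It also determines these values, by Lemma 5 with $U=\{e\}$. Since each $v$ is orthogonal to the all-ones vector, $\sum_ez_e(s)=0$.

Conversely, suppose that $\sum_ez_e(s^e)=0$ for some $s^e\in\Sigma^m$, $e\in E$. For all $i$ and $a$, Lemma 5 shows that $\{e\in B_i:s^e_i=a\}$ is empty or equal to $B_i$. Hence there is a single $s$ with $z_e(s^e)=z_e(s)$ for all $e$.

Assign each term $\Phi_{ik}$ to one element of $B_i\cap B_k$. Define $h_e:\mathbb F^J\to[0,1]$ as follows. At $z_e(s)$ it equals the sum of the terms assigned to $e$, and at all other vectors it equals $1$. The function $h(z)=\sum_eh_e(z_e)$ satisfies

$$
h(z(s))=\Phi(s)+\tau,\qquad h(z)\ge\tau\ \text{ whenever }\sum_ez_e=0. \tag{8}
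$$

*Step 2: costs on integer points.* Put $\mathcal V=(\mathcal U^\perp)^J$ and $\mathcal C=(\mathbb F^E)^J$, and let

$$
\beta_c(x,y)=\sum_{\iota\in J}\sum_{e\in E}c^\iota_e\,\langle x_e,y^\iota_e\rangle .
$$

For $x\in\mathcal U^d$ and $y\in\mathcal V^d$, define

$$
z_e(x,y)=\Big(\sum_{k=1}^d\langle x_{k,e},y^\iota_{k,e}\rangle\Big)_{\iota\in J},\qquad \xi(x)=\sum_{k=1}^dQ^{k-1}\hat x_k .
$$

Then $\sum_ez_e(x,y)=0$, $\chi_c(x,y)=\zeta^{\langle c,z(x,y)\rangle}$ and $|\xi(x)|_\infty\le N$.

If $\sum_kQ^{k-1}t_k=0$ for integers $t_k$ with $|t_k|<Q$, then all $t_k$ vanish. So $\xi(x)_e$ determines the digits $x_{k,e}$. We may therefore set $g_e^y(\xi(x)_e)=h_e(z_e(x,y))$, and $g^y_e=1$ at all other integer vectors.

Let $\xi\in L\cap\mathbb Z^n$. If some block $\xi_e$ is not of the form $\xi(x)_e$, then $g^y(\xi)\ge1\ge\tau$. Otherwise, assemble the digits of the blocks to write $\xi=\sum_kQ^{k-1}\xi_k$ with $|\xi_k|_\infty\le C_AP$. Since $A\xi=0$ and $|A\xi_k|_\infty<Q$, every $\xi_k$ lies in $L$, and its reduction lies in $\mathcal U$. The vectors $z_e$ of the blocks therefore sum to zero. Now (8) proves (i).

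*Step 3: a separating functional.* Put $a_s=(\zeta^{\langle c,z(s)\rangle})_{c\in\mathcal C}$, and define

$$
\mathcal L(\Gamma)=\sum_s\mu(s)\,a_s^*\Gamma a_s .
$$

We claim that $\mathcal L(\Gamma)\ge0$ if $\Gamma$ is psd and supported on $S\times S$ for a $\kappa$-clustered set $S$.

A maximal set of pairwise far elements of $S$ has fewer than $\kappa$ members. Every element of $S$ differs from one of them by some $c$ with $\operatorname{rank}\beta_c<w$. Such a form vanishes on $X\times\mathcal V$ for some $X$ of codimension less than $w$, which means that $c\in\mathcal C_X^J$. Consequently,

$$
S\subseteq\bigcup_{i=1}^m\big(c_i+\mathcal C_{X_i}^J\big)\qquad\text{for some }c_1,\dots,c_m\in\mathcal C.
$$

Write $z(s)=\sum_iz^i(s_i)$, where $z^i$ consists of the coordinates $(i,\cdot,\cdot)$. The vector $z^i(s_i)$ is orthogonal to $\mathcal C_{X_i}^J$. Hence, for $c\in c_i+\mathcal C_{X_i}^J$, the function

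$$
\zeta^{\langle c,z(s)\rangle}\prod_{k=1}^m\zeta^{-\langle c_k,z^k(s_k)\rangle}
$$

is independent of $s_i$. The product in this formula has modulus one and does not depend on $c$. Thus, when $\Gamma$ has rank one, $a_s^*\Gamma a_s$ has the form $|g_1+\dots+g_m|^2$ of Lemma 6. The claim follows by linearity.

*Step 4: evaluation.* For any matrix $M$, orthogonality of characters gives

$$
\mathcal L(\Gamma(M))=|\mathcal C|^2\sum_s\mu(s)\,\mathbb E\big[\mathbf 1[z(x,y)=z(s)]\,M(x,y)\big].
$$

We have $\mathbb E\chi_c=P^{-d\operatorname{rank}\beta_c}$. If $\beta_c=0$, then $c$ belongs to every $\mathcal C_{X_i}^J$, and so $\langle c,z(s)\rangle=0$. By Fourier inversion, $\Pr[z(x,y)=z(s)]$ tends to $\pi_0=|\{c:\beta_c=0\}|/|\mathcal C|>0$ for every $s$. If $M$ is as in (ii), then (8) gives

$$
|\mathcal C|^{-2}\mathcal L(\Gamma(M))\le\pi_0\sum_s\mu(s)\Phi(s)+\delta\sum_s|\mu(s)|+o(1).
$$

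For small $\delta\le1$ and large $d$, this is below a negative constant.

Suppose that $M$ had psd rank at most $N^{w-\eta}\le P^{(w-\eta/2)d}$. Apply Theorem 2 to $M/(|E|+1)$ with a sufficiently small tolerance. By Step 3, this contradicts the negative bound just obtained. Hence (ii) holds. ■

### 4.3 Proof of the Lower Bound in Theorem 1

We may assume that $\eta<1$ and that $\epsilon$ is small. Choose $\rho>0$ such that $x^\circ+[-\rho,\rho]^n$ lies in the box. Apply Proposition 1, and let $N$ be the largest power of $Q$ with $2\epsilon\Delta N\le\delta\rho$. Then $N=\Theta(1/\epsilon)$. Put $h=\rho/N$, and define

$$
f_e^y(x_e^\circ+h\xi_e)=\frac h\Delta\,\min\Big\{1,\ \min_{t\in\mathbb Z^{n_e}}\big(g_e^y(t)+\Delta|\xi_e-t|_\infty\big)\Big\}.
$$

This function is 1-Lipschitz. It equals $(h/\Delta)g_e^y(\xi_e)$ when $\xi_e$ is integral.

We claim that $f^y=\sum_ef_e^y$ is at least $h\tau/\Delta$ on the feasible region. Otherwise there are $\xi\in L$ and $t\in\mathbb Z^n$ with $g^y(t)<\tau$ and $|\xi-t|_\infty<1/\Delta$. Then $|At|_\infty<1$, so $At=0$. This contradicts (i).

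Given a formulation of size $r$ and error $\epsilon$, consider

$$
M(x,y)=\frac\Delta h\Big(\lambda_{f^y}\big(Y_{x^\circ+h\xi(x)}\big)+\epsilon\Big)-\tau .
$$

By the claim and Lemma 1, $M$ is nonnegative and has psd rank at most $r+1$. By (1), it is within $2\epsilon\Delta/h\le\delta$ of $g^y(\xi(x))-\tau$. Thus (ii) gives $r+1>N^{w-\eta}$. ■

## 5 Size of SDP Relaxations for CCTPs

Assume that the data of $(\mathbf Q)$ are positive integers, with $T=\sum_ia_i=\sum_jb_j$. A concave cost attains its minimum at a vertex, and the vertices are integral. We therefore take $\mathcal X$ to be the set of integer feasible points. A lower bound for this set also applies to relaxations of the whole polytope, including the moment relaxations of [20].

Let $3\le p\le q$. Lemma 5 of [20] gives a qualified collection with fewer than $pq$ components of size $p+1$. Its variables are sums of flows, so they lie in $\{0,\dots,T\}$ on $\mathcal X$. Take a distribution on the locally feasible assignments of each component, and require agreement on the intersections along the clique tree. This is an LP formulation with error zero and size at most $pq(T+1)^{p+1}$. We show that the exponent is nearly optimal.

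**Theorem 3.** *Fix $p\ge3$ and $\eta>0$, and let $\varphi(x)=-x^2$ or $\varphi(x)=\sqrt x$. There are $\epsilon>0$ and integer instances of $(\mathbf Q)$, with $p$ suppliers, arbitrarily large $T$ and $q\le T^\eta$, which have the following property. Every SDP formulation with error $\epsilon$ for the costs*

$$
\sum_{i,j}\mu_{ij}\varphi(x_{ij}),\qquad \tfrac12\le\mu_{ij}\le\tfrac32,
$$

*has size at least $T^{p-2-\eta}$.*

### 5.1 An Auxiliary Matrix

Fix an integer $t\ge2$. Let $E$ be the set of triples $(u,v,k)$ with $1\le u<v\le p$ and $k\in[3t]$. Let $A$ have the scalar blocks given by the columns

$$
(\mathbf e_u-\mathbf e_v)\otimes(1,k,\dots,k^{t-1})\in\mathbb Z^{pt},
$$

where $\mathbf e_u$ is a unit vector of $\mathbb R^p$. The rank of $A$ is $t(p-1)$.

**Lemma 7.** $w(A)\ge t(p-2)$.

*Proof.* For $U\subseteq E$, let $G(U)$ be the graph on $[p]$ in which $uv$ is an edge if $U$ contains at least $t$ triples $(u,v,\cdot)$. Let $\operatorname{rk}G$ be $p$ minus the number of components of a graph $G$. By the Vandermonde determinant, $\operatorname{rank}A_U\ge t\operatorname{rk}G(U)$.

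Take a complete decomposition. Splitting nodes does not increase widths, so we may assume that all degrees are at most three. At each tree edge, the graphs of the two sides cover the complete graph $K_p$, so at least one of them is connected. If both are connected, (2) gives width at least $t(p-1)$ at an adjacent inner node, and we are done. Otherwise, direct each tree edge toward its connected side.

A sink is then an inner node. Its branches give disconnected graphs $G_1,G_2,G_3$ that cover $K_p$, where we add an empty graph if the degree is two. By (2), it suffices to prove $\sum_i\operatorname{rk}G_i\ge2p-3$.

Suppose first that some vertex is isolated in one of the graphs, say in $G_3$. Its components $V_1$ in $G_1$ and $V_2$ in $G_2$ are proper subsets of $[p]$ whose union is $[p]$. All pairs between $V_1\setminus V_2$ and $V_2\setminus V_1$ are edges of $G_3$. Thus

$$
\sum_i\operatorname{rk}G_i\ge(|V_1|-1)+(|V_2|-1)+(|V_1\triangle V_2|-1)=2p-3 .
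$$

In the remaining case, the three components containing any vertex have at least two vertices each, and one of them has at least $p/3$. The reciprocals of their sizes sum to at most $1+3/p$. Summing over all vertices, we find at most $p+3$ components in total. This gives the same bound. ■

### 5.2 Proof of Theorem 3

Apply Proposition 1 to this matrix with $1/2$ in place of $\eta$. Number the elements of $E$ as $1,\dots,m$. For $e=(u,v,k)$, put

$$
\theta_e=\sum_{l=0}^{t-1}k^l(\Delta N+1)^l,\qquad \Theta=2mN\max_e\theta_e .
$$

For every $e$ and every integer $\xi\in[-N,N]$, create a demander $(e,\xi)$ with demand $\Theta(m+1)^e+\theta_e\xi$. Call it *selected* if it is served entirely by $u$, and *idle* if it is served entirely by $v$. Define the supplies to be the amounts shipped when all demanders $(e,0)$ are selected and all others are idle. Then $q=O(N)$ and $N^t\le T=O(N^{t+1})$, with constants depending on $p$ and $t$.

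Suppose that every demander is selected or idle. Let $k_e$ be the number of selected demanders of type $e$, and let $\xi_e$ be the sum of their labels. The supply constraints become

$$
\sum_{e=(u,v,k)}(\mathbf e_u-\mathbf e_v)\Big(\Theta(m+1)^e(k_e-1)+\theta_e\xi_e\Big)=0. \tag{9}
$$

Assume $\sum_ek_e\le m$. Then $\sum_e\theta_e|\xi_e|<\Theta$, so the terms in $k_e-1$ and the terms in $\xi_e$ vanish separately. Expansion in base $m+1$ gives $k_e=1$ for every $e$. Expansion in base $\Delta N+1$ then gives $A\xi=0$. Conversely, every $\xi\in L\cap\mathbb Z^m$ with $|\xi|_\infty\le N$ gives a feasible solution in which the demanders $(e,\xi_e)$ are selected and the others are idle.

For a cost $g^y$ and a demander $j=(e,\xi)$ with $e=(u,v,k)$, define

$$
c_{uj}=1+g_e^y(\xi),\qquad c_{vj}=0,\qquad c_{ij}=m+1\quad(i\ne u,v).
$$

Let $K=2(m+1)$ and $\mu_{ij}=1+c_{ij}/(K\varphi(b_j))$. Since $|\varphi(b_j)|\ge1$, we have $\mu_{ij}\in[1/2,3/2]$. The resulting cost $f^y$ satisfies

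$$
K\Big(f^y(x)-\sum_j\varphi(b_j)\Big)=K\sum_j\Big(\sum_i\varphi(x_{ij})-\varphi(b_j)\Big)+\sum_{i,j}c_{ij}\frac{\varphi(x_{ij})}{\varphi(b_j)}. \tag{10}
$$

All summands on the right are nonnegative. We claim that (10) is at least $m+\tau$ on $\mathcal X$. There are three cases.

- Some demand is split among suppliers. Its summand in the first sum is at least $2$ for the quadratic cost. It is at least $1+\sqrt{b_j-1}-\sqrt{b_j}\ge1/2$ for the square root cost. So (10) is at least $m+1$.
- No demand is split, but some demander is neither selected nor idle, or more than $m$ demanders are selected. Then the second sum is at least $m+1$.
- Otherwise, (9) shows that the solution comes from some $\xi\in L\cap\mathbb Z^m$. Then (10) equals $m+g^y(\xi)\ge m+\tau$.

Set $\epsilon=\delta/(2K)$, and consider a formulation of size $r$ and error $\epsilon$. By the claim, the affine functions

$$
K\Big(\lambda_{f^y}+\epsilon-\sum_j\varphi(b_j)\Big)-m-\tau
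$$

are nonnegative on $\mathcal S$. At the solutions given by the points $\xi(x)$, their values are within $\delta$ of $g^y(\xi(x))-\tau$. Lemma 1, Proposition 1 and Lemma 7 give

$$
r+1>N^{t(p-2)-1/2}.
$$

Choose $t$ so large that $1/t<\eta$ and $(t(p-2)-1/2)/(t+1)>p-2-\eta$. The theorem follows for large $N$. ■

## 6 Concluding Remarks

Under Assumption 1 and the condition $n_e\le w$, finding the best size exponent for $(\mathbf P)$ is the same as finding the best linear change of variables in the sense of Remark 1. The exponent depends only on the ranks of the submatrices $A_U$.

The results have several limits. They are asymptotic for a fixed matrix, and the constants in the proofs are very large, so they do not predict the performance of low relaxation orders. They do not cover irrational matrices. They also do not cover methods such as branch-and-bound, which adapt the feasible region to the cost. For CCTPs, the exact exponent of $T$ between $p-2$ and $p+1$ remains open.

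## Appendix: Proof of Lemma 6

We take $\Phi$ to be a quadratic function of $s_1+\dots+s_m$ that is nonnegative on a lattice. The comparison of the covering radius with the square root of the dimension is suggested by the lattice certificates of [2]. In this appendix, $n$ denotes the dimension of the lattice and $|\cdot|$ is the Euclidean norm.

**A.1 The lattice.** Convolve a nonnegative smooth radial bump function on $\mathbb R^{3m}$, supported in the ball of radius $1/2$, with itself. After normalization, we obtain a positive definite function $\psi(|\theta|)$ with $\psi(0)=1$ and $\psi(t)=0$ for $t\ge1$.

Any $3m$ points of a Euclidean space embed isometrically in $\mathbb R^{3m}$. So the matrix $(\psi(|\theta_a-\theta_b|))_{a,b}$ is psd for any $3m$ points of any $\mathbb R^n$. A smooth even function of $t$ is a smooth function of $t^2$, and therefore $\psi(|\theta|)$ is smooth on every $\mathbb R^n$. Its Laplacian at the origin is $-\sigma n$, where $\sigma=-\psi''(0)$ depends only on $m$.

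By the Minkowski–Hlawka theorem [8], there is an absolute constant $c>0$ such that $\mathbb R^n$ contains a lattice of determinant one whose nonzero vectors have length at least $c\sqrt n$. Scale this lattice by $(3m+1)/(c\sqrt n)$ to obtain $\Lambda^*$, and let

$$
\Lambda=\{u\in\mathbb R^n:\langle u,\gamma\rangle\in2\pi\mathbb Z\ \text{ for all }\gamma\in\Lambda^*\}.
$$

Then $(\det\Lambda)^{1/n}=2\pi c\sqrt n/(3m+1)$. The $n$th root of the volume of the unit ball is $O(n^{-1/2})$. Hence the covering radius $R$ of $\Lambda$ is at least $c_mn$ for some $c_m>0$. Fix $n$ so large that $R^2>\sigma n$, and choose a point $o$ at distance $R$ from $\Lambda$. Put

$$
\phi(u)=|u-o|^2-R^2,\qquad \Phi(s)=\phi(s_1+\dots+s_m).
$$

The function $\Phi$ is nonnegative on $\Lambda^m$ and is a sum of pairwise terms.

**A.2 Weights on the lattice.** Define $D(u)$ as the Fourier coefficients of a smooth $\Lambda^*$-periodic function:

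$$
\Omega(\theta)=\sum_{\gamma\in\Lambda^*}e^{\mathrm i\langle\theta+\gamma,o\rangle}\psi(|\theta+\gamma|)=\sum_{u\in\Lambda}D(u)e^{\mathrm i\langle\theta,u\rangle}.
$$

The numbers $D(u)$ are real and decay faster than any power of $|u|$. Near the origin, $\sum_uD(u)e^{\mathrm i\langle\theta,u-o\rangle}=\psi(|\theta|)$. Taking the value and the Laplacian at $\theta=0$ gives

$$
\sum_uD(u)\phi(u)=\sigma n-R^2<0. \tag{11}
$$

We claim that, for all frequencies $\theta_a$ and complex affine functions $p_a$,

$$
\sum_uD(u)|h(u)|^2\ge0\qquad\text{if}\qquad h(u)=\sum_{a=1}^me^{\mathrm i\langle\theta_a,u\rangle}p_a(u). \tag{12}
$$

First let $h$ be a linear combination of $3m$ exponentials. We must show that the matrix $(\Omega(\theta_a-\theta_b))_{a,b}$ is psd. Join $a$ and $b$ when $\theta_a-\theta_b$ has distance less than one from $\Lambda^*$. Entries between different components of this graph vanish. Shift the frequencies by vectors of $\Lambda^*$ so that the edges of a spanning forest have length less than one. Within a component, all distances are then less than $3m$, so only $\gamma=0$ contributes to $\Omega(\theta_a-\theta_b)$. The corresponding block is $(e^{\mathrm i\langle\theta_a-\theta_b,o\rangle}\psi(|\theta_a-\theta_b|))_{a,b}$, which is psd.

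Next, for real $\theta$ we have $\langle\theta,u\rangle=\lim_{t\to0}(e^{\mathrm it\langle\theta,u\rangle}-1)/(\mathrm it)$. So each $p_a$ is a pointwise limit of combinations of three exponentials, with a uniform bound $O(1+|u|)$. Dominated convergence proves (12).

**A.3 Reduction to a finite set.** For finite $\Sigma\subset\Lambda$, consider the sums of functions $|g_1+\dots+g_m|^2$ on $\Sigma^m$, with $g_i$ independent of $s_i$. They form a closed convex cone. If $\Phi$ lies outside this cone for some $\Sigma$, a separating functional supplies the weights $\mu$. Suppose instead that $\Phi$ lies in the cone for every $\Sigma$.

A representation $\Phi=\sum_g|g|^2$ gives a psd kernel $K(s,s')=\sum_gg(s)\overline{g(s')}$, whose modulus is at most $(\Phi(s)\Phi(s'))^{1/2}$. Let $\Sigma$ exhaust $\Lambda$, and pass to a pointwise convergent subsequence. We obtain a psd kernel on $\Lambda^m$ with diagonal $\Phi$ and

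$$
\partial_1^{a_1}\cdots\partial_m^{a_m}K(\cdot,s')=0\qquad(a_1,\dots,a_m\in\Lambda), \tag{13}
$$

where $\partial_i^a$ is the difference operator with step $a$ in the variable $s_i$. Now average the simultaneous translates of $K$ over growing boxes in the group $\Lambda_0=\{t\in\Lambda^m:\sum_it_i=0\}$, and take another limit. We may then assume that $K$ is invariant under $\Lambda_0$.

For an invariant kernel, write $K(s,s)=k(s_1+\dots+s_m)$. Let $\mathcal K$ be the set of invariant psd kernels satisfying (13) and

$$
\sum_uk(u)(1+|u|)^{-n-3}\le1. \tag{14}
$$

This set is convex and compact under pointwise convergence, and $\sum_uD(u)k(u)$ is a continuous linear functional on it. It contains a positive multiple of the kernel just constructed. By (11) and the Krein–Milman theorem, the functional is negative at some extreme point $K$ of $\mathcal K$.

Write $K(s,s')=\langle g(s),g(s')\rangle$, where the vectors $g(s)$ span a dense subspace of a complex Hilbert space. The group $\Lambda_0$ acts on this space by commuting unitary operators. If the dimension exceeded one, some nontrivial projection would commute with all of them. It would split $K$ into two nonproportional invariant psd kernels satisfying (13), contrary to extremality.

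Thus $g$ is scalar, and $\Lambda_0$ acts by a character. Extending this character to $\Lambda^m$, we get

$$
g(s)=e^{-\mathrm i\sum_i\langle\theta_i,s_i\rangle}\,h(s_1+\dots+s_m),\qquad k=|h|^2 .
$$

By (14), $h$ has polynomial growth. So $h(u)=\langle\hat h,e^{\mathrm i\langle\cdot,u\rangle}\rangle$ for a distribution $\hat h$ on $\mathbb R^n/\Lambda^*$. Equation (13) becomes

$$
\prod_{i=1}^m\big(e^{\mathrm i\langle\theta-\theta_i,a_i\rangle}-1\big)\,\hat h(\theta)=0\qquad(a_1,\dots,a_m\in\Lambda).
$$

Hence $\hat h$ is supported on $\{\theta_1,\dots,\theta_m\}$. It follows that $h(u)=\sum_ae^{\mathrm i\langle\theta_a,u\rangle}p_a(u)$, with polynomials $p_a$ and at most $m$ frequencies that are distinct modulo $\Lambda^*$.

It remains to bound the degrees. Fix $a$, and let $S_t$ denote translation by $t\in\Lambda$. For each $b\ne a$, choose $t$ with $e^{\mathrm i\langle\theta_a-\theta_b,t\rangle}\ne1$. A high power of $S_t-e^{\mathrm i\langle\theta_b,t\rangle}$ removes the $b$th term and preserves the degree of $p_a$. These operators also preserve square summability with the weight in (14). A polynomial of degree at least two is not square summable with this weight. Thus every $p_a$ is affine.

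Now (12) gives $\sum_uD(u)k(u)\ge0$, a contradiction. ■
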